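\documentclass[10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Quadratic functionals and coercive estimates\\
with higher-order delta derivatives on arbitrary time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic functional with constant coefficients, involving delta derivatives of any order, is shown to be nonnegative under zero boundary data on every product of $d$ bounded time scales if and only if its classical counterpart is nonnegative on $[0,\infty)^d$ without boundary conditions. For continuous coefficients we compute the limit of the worst coercivity constant as the graininess tends to zero. We also characterize the homogeneous operators with constant coefficients that are coercive in $L^p$, $1<p<\infty$, uniformly in the time scales.
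\end{abstract}


\section{Introduction}

The Euler--Lagrange equation for variational problems of order $r\ge2$ on a time scale was first obtained for affine jump operators \cite{FT,MT}. Ferreira, Malinowska and Torres \cite{FMT} removed this restriction for the functionals $\int L(t,y,y^\Delta,\ldots,y^{\Delta^r})\Delta t$. To decide whether a solution of their equation is a minimizer one needs the sign of the second variation \cite{HZ}, and hence inequalities between derivatives of different orders. Such inequalities have a developed theory on $\R$ and $\mathbb Z$ \cite{KZ}, while on general time scales integral inequalities have been obtained one at a time (see, e.g., \cite{BFT}). Two classical tools are missing there. Translation invariance is lost, so Plancherel's theorem is of no help. Cut-off functions cannot be used either, because a product of twice delta differentiable functions need not be twice delta differentiable.

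We determine all the quadratic inequalities with constant coefficients that hold on every time scale. The answer covers any order, systems, and multiple integrals over products of $d$ time scales (cf.\ \cite{BG}). The valid inequalities are those that hold classically on the orthant $[0,\infty)^d$ with \emph{no} boundary condition, even though the functions on the time scales have zero boundary data (Theorem~\ref{thm:const}). For continuous coefficients, uniform coercivity on all sufficiently fine time scales is equivalent to classical coercivity together with coercivity of the frozen principal parts on the orthant (Theorem~\ref{thm:var}). Beyond the quadratic case, we give an algebraic criterion for uniform $L^p$ coercivity of homogeneous operators, $1<p<\infty$ (Theorem~\ref{thm:Lp}). We also prove the Gagliardo--Nirenberg inequalities with interpolation exponent $k/r$, with constants independent of the time scales (Theorem~\ref{thm:GN}).

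For $d=1$ one obtains an exact matrix test for the quadratic forms $Q$ such that convexity of $L-Q$ makes the equation of \cite{FMT} sufficient on every time scale. An example of order two shows that time scales with affine jump operator do not detect this condition. For $d=2$ the best constant in Korn's first inequality, which is $2$ on a rectangle, becomes $4\pi/(\pi-2)$ over all products of time scales.

Two methods are borrowed. The isometry in the proof of Theorem~\ref{thm:const} is the translation representation of a contraction semigroup \cite{LP}. The passage from the half-line to dissipative operators goes back, for Landau--Kolmogorov inequalities, to Kato \cite{Kato} and Chernoff \cite{Ch}. Lemma~\ref{lem:calc} is a transference argument in the sense of Coifman and Weiss \cite{CW}. The closest classical relatives of Theorems~\ref{thm:var} and \ref{thm:Lp} are quasiconvexity at the boundary \cite{BM} and the Aronszajn--Smith coercivity theorem \cite{Sm}.


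\section{Preliminaries}

We write $\sigma$, $\rho$ and $\mu$ for the jump operators and the graininess \cite{BP}. Let $\T_j$, $1\le j\le d$, be time scales with $a_j=\min\T_j<b_j=\max\T_j$. We call $\T=\T_1\times\cdots\times\T_d$ a \emph{product} and $\Omega=\prod_j[a_j,b_j]$ its \emph{hull}. The \emph{mesh} of $\T$ is the largest graininess of its factors. A finite product is a \emph{grid}.

For $t\in\Omega$ put $\fl{t_j}=\max\{\tau\in\T_j:\tau\le t_j\}$ and $\fl t=(\fl{t_1},\ldots,\fl{t_d})$. We identify a function $f$ on $\T$ with the function $f(\fl t)$ on $\Omega$. Its delta integral is then a Lebesgue integral, and $L^p(\T)$ is a closed subspace of $L^p(\Omega)$. The operators
\[
I_jg(t)=\int_{\fl{t_j}}^{b_j}g(t_1,\ldots,t_{j-1},\tau,t_{j+1},\ldots,t_d)\,d\tau
\]
are bounded on $L^p(\Omega)$, commute, and map $L^p(\T)$ injectively into itself.

Fix $r,n\ge1$. We write $y\in\W^{r,p}(\T)$ if there are functions $\Delta^\alpha y\in L^p(\T;\R^n)$, $|\alpha|\le r$, with $\Delta^0y=y$ and
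\begin{equation}\label{eq:def}
\Delta^\alpha y=-I_j\Delta^{\alpha+e_j}y,\qquad |\alpha|<r,\quad 1\le j\le d .
\end{equation}
These are the partial delta derivatives of $y$, and those of order less than $r$ vanish on the upper faces $t_j=b_j$. We call $y$ \emph{clamped} if they vanish on the lower faces too, that is,
\begin{equation}\label{eq:clamp}
\int_{a_j}^{b_j}\Delta^{\alpha+e_j}y\,dt_j=0,\qquad |\alpha|<r,\quad 1\le j\le d .
\end{equation}
We put $\Delta^ky=(\Delta^\alpha y)_{|\alpha|=k}$ and $[y]=(\Delta^\alpha y)_{|\alpha|\le r}$, and use Euclidean norms for these arrays.

On a grid, $\Delta_j=-I_j^{-1}$ is the forward difference quotient, acting on functions that are given the value $0$ on the upper faces. Every such function lies in $\W^{r,p}$. It is clamped if it vanishes whenever some $t_j$ is one of the first $r$ points of $\T_j$. For $d=1$ our right endpoint plays the role of the point $\rho^{r-1}(b)$ of \cite{FMT}, and the admissible variations of that paper are clamped.

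Let $O=[0,\infty)^d$, and let $C_c^\infty(O)$ consist of the restrictions to $O$ of compactly supported smooth maps $\R^d\to\R^n$. Such a map $Y$ lies in $\W^{r,p}([0,b]^d)$ for large $b$, and $[Y]$ is the array of its ordinary derivatives. By truncation, the inequalities that we state on $C_c^\infty(O)$ extend to smooth functions that decay exponentially with all their derivatives.

\begin{lem}\label{lem:approx}
Let $1<p<\infty$. Let $\T$ and $\T^\nu$ be products with the same hull, such that $\fl t_{\T^\nu}\to\fl t_{\T}$ for all $t\in\Omega$. For each $y\in\W^{r,p}(\T)$ there are $y^\nu\in\W^{r,p}(\T^\nu)$ with $[y^\nu]\to[y]$ in $L^p(\Omega)$. Every $\T$ admits such a sequence of grids, with meshes tending to the mesh of $\T$.
\end{lem}

\begin{proof}
Let first $d=1$, $g\in L^p(\T)$ and $f=Ig$. By convexity $(|f|^p)^\Delta\ge-p|f|^{p-2}fg$, so $\int|f|^{p-2}fg\ge0$. H\"older's inequality gives
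\begin{equation}\label{eq:accr}
\|f\|_p\le\|f+\eps g\|_p=\|f-\eps\Delta f\|_p,\qquad\eps>0 .
\end{equation}
Thus $\eps+I$ is injective on $L^p(\T)$. It is invertible because $I$ is compact, and $R_\eps=I(\eps+I)^{-1}$ is a contraction. We have $(1-R_\eps)I=\eps R_\eps$. The range of $I$ is dense, as it contains the Lipschitz functions on $\T$ that vanish at the right endpoint. Hence $R_\eps\to1$ strongly as $\eps\to0$.

For general $d$, apply $R_\eps^{r+1}$ in each variable. This commutes with all the $I_j$, so the functions $y=(I_1\cdots I_d)^{r+1}g$ with $g\in L^p(\T;\R^n)$ are dense in $\W^{r,p}(\T)$. For such $y$ take $y^\nu=(I_1^\nu\cdots I_d^\nu)^{r+1}g$, where $I_j^\nu$ is associated with $\T^\nu$. By H\"older's inequality and dominated convergence, $I_j^\nu\to I_j$ in operator norm on $L^p(\Omega)$. So $[y^\nu]\to[y]$.

For the last assertion, exhaust by finite sets a countable dense subset of each $\T_j$ that contains $a_j$, $b_j$ and the endpoints of all gaps.
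\end{proof}

The next lemma removes the conditions on the lower faces.

\begin{lem}\label{lem:gaps}
Let $y$ be a function on a grid $\T$, and let $|F(z)|\le C|z|^p$ with $1<p<\infty$. Form $\T^N$ by adding the points $a_j-N,\ldots,a_j-rN$ to each $\T_j$, and let $y^N$ be the extension of $y$ by zero. Then $y^N$ is clamped, and $\int_{\T^N}F[y^N]\,\Delta t\to\int_\T F[y]\,\Delta t$ as $N\to\infty$.
\end{lem}

\begin{proof}
The function $y^N$ vanishes on the first $r$ layers in each direction, and its differences at the points of $\T$ are those of $y$. At a new value of $t_j$, each $\Delta_j^ky^N$ is a combination of the values of $y^N$ at old values of $t_j$, with coefficients $O(1/N)$. So $[y^N]=O(N^{-m})$ at a point with $m\ge1$ new coordinates. Such a point has measure $O(N^m)$ and contributes $O(N^{m(1-p)})$.
\end{proof}


\section{Main results}

\subsection{Constant coefficients}

\begin{thm}\label{thm:const}
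Let $Q$ be a real quadratic form in the variables $z_\alpha\in\R^n$, $|\alpha|\le r$. The following are equivalent.
\begin{itemize}
\item[(i)] $\int_\T Q[y]\,\Delta t\ge0$ for every grid $\T$ and every clamped $y$.
\item[(ii)] $\int_\T Q[y]\,\Delta t\ge0$ for every product $\T$ and every $y\in\W^{r,2}(\T)$.
\item[(iii)] $\int_OQ[Y]\,ds\ge0$ for every $Y\in C_c^\infty(O)$.
\end{itemize}
\end{thm}

\begin{proof}
Lemmas~\ref{lem:gaps} and \ref{lem:approx} show that (i) implies (ii). Taking $\T=[0,b]^d$, we see that (ii) implies (iii).

Assume (iii). Consider first a one-dimensional grid $t_0<\cdots<t_m$, with $\mu_k=t_{k+1}-t_k$. For a scalar function $f$ put $f_k=f(t_k)$, $f_{-1}=f_m=0$, and $Bf=(f_k-f_{k-1})_{k=0}^m\in\R^{m+1}$. Then
\[
2\int_\T f\,\Delta f\,\Delta t=2\sum_{k<m}f_k(f_{k+1}-f_k)=-|Bf|^2 .
\]
The matrix of $\Delta$ is triangular with eigenvalues $-1/\mu_k$, so $e^{s\Delta}$ decays exponentially. Integrating $\frac{d}{ds}\|e^{s\Delta}f\|_2^2=-|Be^{s\Delta}f|^2$ gives
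\begin{equation}\label{eq:iso1}
\|f\|_2^2=\int_0^\infty|Be^{s\Delta}f|^2\,ds .
\end{equation}
Let $W_{t_k}f(s)$ be the $k$th component of $Be^{s\Delta}f$.

On a $d$-dimensional grid, take the tensor product of these maps. It assigns to $f$ a finite family $Wf=(W_\tau f)_{\tau\in\T}$ of smooth, exponentially decaying functions on $O$. A tensor product of isometries is an isometry, so
\begin{equation}\label{eq:iso}
\int_\T fg\,\Delta t=\sum_{\tau\in\T}\int_OW_\tau f\,W_\tau g\,ds,
\qquad \partial_jW_\tau f=W_\tau\Delta_jf .
\end{equation}
Applying $W$ to each component of $y$, we obtain
$\int_\T Q[y]\,\Delta t=\sum_\tau\int_OQ[W_\tau y]\,ds\ge0$. This proves (i).
\end{proof}


\subsection{Variable coefficients}

Fix the hull $\Omega$. Let $Q(t,z)$ be a quadratic form in $z$ whose coefficients are continuous in $t\in\Omega$. Its principal part $Q^0$ is obtained by setting $z_\alpha=0$ for $|\alpha|<r$. Define
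\[
\gamma(\T)=\inf_{y}\frac{\int_\T Q(t,[y])\,\Delta t}{\|[y]\|_2^2},
\qquad
\kappa=\inf_{t\in\Omega}\ \inf_{Y}\frac{\int_OQ^0(t,\partial^rY(s))\,ds}{\|\partial^rY\|_2^2},
\]
where $y$ ranges over the nonzero clamped elements of $\W^{r,2}(\T)$, and $Y$ over the nonzero elements of $C_c^\infty(O)$. Thus $\gamma(\Omega)$ is the classical coercivity constant for Dirichlet data.

We cannot localize on the time scales. We do so on the orthant instead, which is possible because $W$ almost intertwines multiplication operators.

\begin{lem}\label{lem:mult}
Let $c$ be continuous on $\R^d$ and periodic in each variable, and let $\eps>0$. On every grid with hull $\Omega$ and sufficiently small mesh, all functions $f$, $g$ satisfy
\[
\Big|\int_\T cfg\,\Delta t-\sum_{\tau\in\T}\int_Oc(\tau+s)\,W_\tau f\,W_\tau g\,ds\Big|\le\eps\|f\|_2\|g\|_2 .
\]
\end{lem}

\begin{proof}
Let $h$ be the mesh. Let $M_j$ be multiplication by $t_j$ on the grid, and let $\tilde M_j$ multiply the component with index $\tau$ by $\tau_j+s_j$. We claim that
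\begin{equation}\label{eq:comm}
\|WM_j-\tilde M_jW\|\le C\sqrt{h\ell},\qquad \ell=b_j-a_j,
\end{equation}
with an absolute constant $C$. The other factors of $W$ are isometries, so we may take $d=1$.

Put $u(s)=e^{s\Delta}f$, $w_k=t_k-t_0+\ell\in[\ell,2\ell]$, and $E(s)=\sum_{k<m}\mu_kw_{k+1}u_k^2$. Then
\[
E'\le\sum_{k<m}w_{k+1}(u_{k+1}^2-u_k^2)=-w_0u_0^2-\|u\|_2^2\le-\frac{E}{2\ell}.
\]
So $\|u(s)\|_2^2\le2e^{-s/(2\ell)}\|f\|_2^2$. By \eqref{eq:iso1} and the Cauchy--Schwarz inequality on the intervals $[k\ell,(k+1)\ell]$,
\begin{equation}\label{eq:L1}
\int_0^\infty|Bu|\,ds\le\sqrt\ell\sum_{k\ge0}\|u(k\ell)\|_2\le C\sqrt\ell\,\|f\|_2 .
\end{equation}
Since $\Delta M-M\Delta=1+\mu\Delta$, the function $v(s)=e^{s\Delta}Mf-(M+s)u(s)$ satisfies
\[
v'=\Delta v+\mu\Delta u,\qquad v(0)=0 .
\]
Moreover $\|\mu\Delta u\|_2\le\sqrt h\,|Bu|$. Duhamel's formula, Minkowski's inequality, \eqref{eq:iso1} and \eqref{eq:L1} give
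\[
\Big(\int_0^\infty|Bv|^2ds\Big)^{1/2}\le\int_0^\infty\|\mu\Delta u\|_2\,ds\le C\sqrt{h\ell}\,\|f\|_2 .
\]
The $k$th component of $(WM-\tilde MW)f$ is $(Bv)_k+\mu_{k-1}u_{k-1}$, the last term being absent for $k=0$. As $\int_0^\infty\sum_k\mu_k^2u_k^2\,ds\le4h\ell\|f\|_2^2$, this proves \eqref{eq:comm}.

For $\xi\in\R^d$, differentiate $e^{i\theta\xi\cdot\tilde M}We^{i(1-\theta)\xi\cdot M}f$ with respect to $\theta\in[0,1]$. By \eqref{eq:comm},
\[
\|We^{i\xi\cdot M}-e^{i\xi\cdot\tilde M}W\|\le C_\Omega|\xi|\sqrt h .
\]
The function $c$ is a uniform limit of trigonometric polynomials. Hence $\|Wc(M)-c(\tilde M)W\|\to0$ as $h\to0$, uniformly in the grid. Now use \eqref{eq:iso}.
\end{proof}

\begin{thm}\label{thm:var}
For every quadratic form $Q(t,z)$ with coefficients continuous on $\Omega$,
\[
\lim_{h\to0}\ \inf\{\gamma(\T):\ \T\text{ has hull }\Omega\text{ and mesh at most }h\}=\min\{\gamma(\Omega),\kappa\}.
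\]
\end{thm}

\begin{proof}
\emph{Upper bound.} The product $\Omega$ has mesh $0$, so each infimum is at most $\gamma(\Omega)$. Let $\kappa'>\kappa$. By continuity and Theorem~\ref{thm:const}, there are an interior point $t^0$ of $\Omega$ and a clamped function $y$ on some grid such that
\[
\int Q^0(t^0,\Delta^ry)\,\Delta t<\kappa'\|\Delta^ry\|_2^2 .
\]
Shrink this grid by a factor $\delta$ and move its lower corner to $t^0$. Add an interval at both ends of each factor so that the hull becomes $\Omega$, and extend the rescaled $y$ by zero. It remains clamped. As $\delta\to0$ the mesh tends to $0$ and the derivatives of order less than $r$ become negligible. So $\gamma<\kappa'$ on these products for small $\delta$.

\emph{A G\aa rding inequality.} Extend the coefficients of $Q$ to $\R^d$ by repeated reflection in the faces of $\Omega$. They become continuous and periodic, and no new frozen forms appear. Given $\eps>0$, there is $C$ such that
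\[
\int_OQ(\tau+s,[Y])\,ds\ge(\kappa-\eps)\|[Y]\|_2^2-C\sum_{k<r}\|\partial^kY\|_2^2
\]
for all $\tau\in\R^d$ and $Y\in C_c^\infty(O)$. This is the usual argument. Write $1=\sum_i\varphi_i^2$ with translates of a smooth function of small support, freeze $Q^0$ on each support, and apply the definition of $\kappa$ to $\varphi_iY\in C_c^\infty(O)$.

Apply this inequality to $Y=W_\tau y$ and sum over $\tau$. By \eqref{eq:iso} and Lemma~\ref{lem:mult},
\begin{equation}\label{eq:garding}
\int_\T Q(t,[y])\,\Delta t\ge(\kappa-2\eps)\|[y]\|_2^2-C\sum_{k<r}\|\Delta^ky\|_2^2,\qquad y\in\W^{r,2}(\T),
\end{equation}
on all grids with hull $\Omega$ and mesh less than some $h(\eps)>0$. By Lemma~\ref{lem:approx}, \eqref{eq:garding} holds on all products with that hull and mesh less than $h(\eps)$.

\emph{Lower bound.} Let the meshes of $\T^\nu$ tend to $0$, and let $y^\nu$ be clamped on $\T^\nu$ with $\|[y^\nu]\|_2=1$. It suffices to treat subsequences along which $[y^\nu]$ converges weakly in $L^2(\Omega)$. The operators $I_j^\nu$ converge in norm to the operators $I_j$ of $\Omega$, so \eqref{eq:def} and \eqref{eq:clamp} pass to the limit. The weak limit is therefore $[w]$ for some clamped $w\in\W^{r,2}(\Omega)$. Choose $w^\nu\in\W^{r,2}(\T^\nu)$ with $[w^\nu]\to[w]$, by Lemma~\ref{lem:approx}, and put $\eta^\nu=y^\nu-w^\nu$. Then $[\eta^\nu]\to0$ weakly, $\|[\eta^\nu]\|_2^2\to1-\|[w]\|_2^2$, and
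\[
\int_{\T^\nu}Q(t,[y^\nu])\,\Delta t=\int_\Omega Q(t,[w])\,dt+\int_{\T^\nu}Q(t,[\eta^\nu])\,\Delta t+o(1).
\]

For $|\alpha|<r$ we have $\Delta^\alpha\eta^\nu\to0$ strongly. Indeed, let $\Pi_j$ average over $N$ equal subintervals in the $j$th variable. Then $\|(1-\Pi_j)I_j\|\le C/N$, so \eqref{eq:def} gives
\[
\limsup_\nu\|(1-\Pi_1\cdots\Pi_d)\Delta^\alpha\eta^\nu\|_2\le C/N ,
\]
while $\Pi_1\cdots\Pi_d$ has finite rank. Applying \eqref{eq:garding} to $\eta^\nu$ and letting $\eps\to0$, we conclude that
\[
\liminf_\nu\int_{\T^\nu}Q(t,[y^\nu])\,\Delta t\ge\gamma(\Omega)\|[w]\|_2^2+\kappa\big(1-\|[w]\|_2^2\big)\ge\min\{\gamma(\Omega),\kappa\}.\qedhere
\]
\end{proof}

\begin{rem}
For $d=1$, $\kappa$ is the smallest eigenvalue of the forms $Q^0(t,\cdot)$, and Legendre's necessary condition gives $\gamma(\Omega)\le\kappa$. A classically coercive second variation is then uniformly coercive on all sufficiently fine time scales. For $d=2$ this is false, as Remark~\ref{rem:korn} will show.
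\end{rem}


\subsection{Estimates in $L^p$}

Let $\Sigma_\omega=\{z\in\C\setminus\{0\}:|\arg z|<\omega\}$. On a grid the matrices $A_j=-\Delta_j$ commute and have positive eigenvalues. So $m(A)$ is defined by Cauchy's formula for every holomorphic function $m$ on $\Sigma_\omega^d$.

\begin{lem}\label{lem:calc}
Let $1<p<\infty$ and $\pi/2<\omega<\pi$. There is $C=C(d,p,\omega)$ such that $\|m(A)f\|_p\le C\sup|m|\,\|f\|_p$ on every grid, for all bounded holomorphic $m$ on $\Sigma_\omega^d$.
\end{lem}

\begin{proof}
The functions $\prod_j\zeta_j(\eps+\zeta_j)^{-1}(1+\eps\zeta_j)^{-1}$ are uniformly bounded on $\Sigma_\omega^d$ and tend to $1$ locally uniformly as $\eps\to0$. After multiplying by them, we may assume that $m(\zeta)=O\big(\prod_j\min\{|\zeta_j|,|\zeta_j|^{-1}\}\big)$. Write Cauchy's formula over $(\partial\Sigma_{\omega'})^d$, where $\pi/2<\omega'<\omega$, and insert $(\zeta_j-z_j)^{-1}=\int_0^\infty e^{s_j(z_j-\zeta_j)}ds_j$. This gives $k\in L^1(O)$ with
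\[
m(\zeta)=\int_Ok(s)e^{-s\cdot\zeta}ds\quad(\re\zeta_j\ge0,\ \zeta_j\ne0),\qquad m(A)=\int_Ok(s)e^{-s\cdot A}ds .
\]
The operator $KF(s)=\int_Ok(s')F(s+s')\,ds'$ has Fourier multiplier $\psi(\xi)=m(-i\xi)$. Cauchy's estimates give $|\xi^\beta\partial^\beta\psi(\xi)|\le C\sup|m|$ for $\beta\in\{0,1\}^d$, off the coordinate hyperplanes. By the Marcinkiewicz multiplier theorem \cite[Ch.~IV, \S6]{St}, these bounds imply $\|K\|_{L^p\to L^p}\le C\sup|m|$.

Let $X^1,\ldots,X^d$ be independent Markov chains. The chain $X^j$ starts at $a_j$, stays at each point $t<b_j$ of $\T_j$ for an exponential time of mean $\mu(t)$, and then jumps to $\sigma(t)$. It stops at $b_j$. On functions vanishing at $b_j$, its transition semigroup is $e^{-sA_j}$. Put $X_s=(X^1_{s_1},\ldots,X^d_{s_d})$. Then $\mathbb E\int_O|g(X_s)|^pds=\|g\|_p^p$ for every $g$. For $F(s)=f(X_s)$, the Markov property gives $(m(A)f)(X_s)=\mathbb E[KF(s)\mid X_s]$. By Jensen's inequality,
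\[
\|m(A)f\|_p^p\le\mathbb E\|KF\|_{L^p(O)}^p\le\|K\|^p\,\mathbb E\|F\|_{L^p(O)}^p=\|K\|^p\|f\|_p^p.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:Lp}
Let $1<p<\infty$ and $P(\zeta)=\sum_{|\alpha|=r}P_\alpha\zeta^\alpha$, where the $P_\alpha$ are real matrices with $n$ columns. The following are equivalent.
\begin{itemize}
\item[(i)] There is $C$ such that $\|\Delta^ry\|_p\le C\|P(\Delta)y\|_p$ for every grid and every clamped $y$.
\item[(ii)] There is $C$ such that this estimate holds for every product $\T$ and every $y\in\W^{r,p}(\T)$.
\item[(iii)] $P(\zeta)$ is injective on $\C^n$ whenever $\zeta\in\C^d\setminus\{0\}$ and $\re\zeta_j\ge0$ for all $j$.
\end{itemize}
\end{thm}

\begin{proof}
Lemmas~\ref{lem:gaps} and \ref{lem:approx} show that (i) implies (ii). Under (ii) the estimate holds on $O$. Apply it to the real and imaginary parts of $e^{-\zeta\cdot s}v$, where $v\in\C^n$ and all $\re\zeta_j>0$. This gives $|\zeta|^r|v|\le C|P(\zeta)v|$, and (iii) follows by continuity.

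Assume (iii). By homogeneity and compactness there is $\omega\in(\pi/2,2\pi/3)$ such that $P(\zeta)$ is injective on $(\overline{\Sigma_\omega})^d\setminus\{0\}$. We construct bounded holomorphic matrices $m_\alpha$ on $\Sigma_\omega^d$ with
\begin{equation}\label{eq:bezout}
m_\alpha(\zeta)P(\zeta)=\zeta^\alpha\,\mathrm{Id},\qquad|\alpha|=r .
\end{equation}
Then $\Delta^\alpha y=m_\alpha(A)P(\Delta)y$ on every grid, and Lemma~\ref{lem:calc} gives (i).

Let $S=(\overline{\Sigma_{\omega/2}})^d\setminus\{0\}$. Let $\Lambda$ be the set of complex linear forms that have no zero in $S$. It contains $\lambda_0(w)=w_1+\cdots+w_d$. The quotients $w_k/\lambda(w)$, $\lambda\in\Lambda$, are bounded on $S$ and generate a unital Banach algebra $\mathcal A$ under the supremum norm. We claim that every character $\chi$ of $\mathcal A$ is evaluation at a point of $S$.

Put $w^0_k=\chi(w_k/\lambda_0)$. For $\lambda\in\Lambda$ the element $\lambda/\lambda_0$ is invertible in $\mathcal A$. Hence $\lambda(w^0)\ne0$ and $\chi(w_k/\lambda)=w_k^0/\lambda(w^0)$. Suppose that two nonzero coordinates, say $w_1^0$ and $w_2^0$, make an angle greater than $\omega$. Then $c_1w_1^0+c_2w_2^0=0$ for some $c_1,c_2\in\Sigma_{(\pi-\omega)/2}$. Take $c_3,\ldots,c_d>0$ small, and adjust $c_1$ within that sector so that $\sum_kc_kw_k^0=0$. The form $\sum_kc_kw_k$ has positive real part on $S$, so it belongs to $\Lambda$, a contradiction.

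All the angles between nonzero coordinates of $w^0$ are therefore at most $\omega$. Since $\omega<2\pi/3$, these coordinates lie in one closed sector of opening $\omega$. So $e^{i\theta}w^0\in S$ for some real $\theta$, and $\chi$ is evaluation at this point.

The matrix $G(w)=\lambda_0(w)^{-2r}P(w_1^2,\ldots,w_d^2)$ has entries in $\mathcal A$, and its $n\times n$ minors have no common zero in $S$. By the claim they generate the unit ideal. Cramer's rule then gives a left inverse $H$ of $G$ with entries in $\mathcal A$. With $w_j=\sqrt{\zeta_j}$, the matrices $m_\alpha=w^{2\alpha}\lambda_0(w)^{-2r}H(w)$ are bounded and holomorphic, and satisfy \eqref{eq:bezout}.
\end{proof}

For instance, $\zeta\otimes v+v\otimes\zeta=0$ forces $\zeta=0$ or $v=0$. So Korn's inequality holds in $L^p$, $1<p<\infty$, with a constant independent of the product.

Intermediate derivatives are controlled by the next theorem, which includes the exponents $1$ and $\infty$. The classical case is due to Gagliardo and Nirenberg \cite{Ni}; for sequences see \cite{KZ}.

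\begin{thm}\label{thm:GN}
Let $1\le p_0,p_r\le\infty$ and $r/p_k=(r-k)/p_0+k/p_r$. There is $C=C(d,n,r,p_0,p_r)$ such that
\[
\|\Delta^ky\|_{p_k}\le C\,\|y\|_{p_0}^{1-k/r}\|\Delta^ry\|_{p_r}^{k/r},\qquad0<k<r,
\]
for every product $\T$ and every $y\in\W^{r,\infty}(\T)$.
\end{thm}

\begin{proof}
It suffices to prove, for $d=n=1$, $v=\Delta y$ and $u=\Delta^2y$, that
\begin{equation}\label{eq:GN2}
\|v\|_q^2\le C\|y\|_p\|u\|_m,\qquad 2/q=1/p+1/m .
\end{equation}
Indeed, apply \eqref{eq:GN2} along coordinate lines and use H\"older's inequality in the other variables. The numbers $x_k=\|\Delta^ky\|_{p_k}$ then satisfy $x_k^2\le Cx_{k-1}x_{k+1}$. So $C^{k^2/2}x_k$ is logarithmically convex, and the theorem follows.

If $q\in\{1,\infty\}$, then $p=q=m$. Inequality \eqref{eq:accr} holds for these exponents by passing to the limit. With $f=y+\eps v$ it gives $\eps\|v\|_q\le2\|y\|_q+\eps^2\|u\|_q$ for all $\eps>0$, and \eqref{eq:GN2} follows.

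Let $1<q<\infty$ and $\|v\|_q=1$. Primes on exponents denote conjugates. For $f\in\{y,v\}$ let $\bar f(t)=-\int_t^b\Delta f$. This Lipschitz function is affine on the gaps, and $f(t)=\bar f(\fl t)$. Let $N_f(\lambda)$ be the number of components of $\{|\bar f|>\lambda\}$. For almost every $\lambda>0$, the derivative of $|\bar f|$ exists and is nonzero at each point of $\{|\bar f|=\lambda\}$. It is negative at exactly $N_f(\lambda)$ of these points, and there are at most $2N_f(\lambda)$ points in all. Where it is negative we have $|\bar f|\le|f|$, because $|\bar f|$ is convex on each gap. For $\beta\ge0$ the area formula therefore gives
\begin{equation}\label{eq:cross}
\frac12\int|\bar f|^\beta|\Delta f|\le\int_0^\infty\lambda^\beta N_f(\lambda)\,d\lambda\le\int|f|^\beta|\Delta f| .
\end{equation}

Let $E=\{|\bar y|\ge\eps|v|^{q/p}\}$. If $p=\infty$, take $\eps=2\|y\|_\infty$, so that $E$ is empty. Otherwise put $\beta=p/q'$ and $\eps=4^{1/\beta}\|y\|_p$. By \eqref{eq:cross} and H\"older's inequality,
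\[
\int_E|v|^q\le\eps^{-\beta}\int|\bar y|^\beta|v|\le2\eps^{-\beta}\|y\|_p^\beta=\frac12 .
\]
Outside $E$, use $|v|^{q-1}=c_q\int_{|v|/2}^{|v|}\lambda^{q-2}d\lambda$ and $v=\bar y'$ to obtain
\[
\frac12\le c_q\int_0^\infty\lambda^{q-2}\int_{E_\lambda}|\bar y'|\,dt\,d\lambda,
\qquad E_\lambda=\{|v|>\lambda,\ |\bar y|<\eps(2\lambda)^{q/p}\}.
\]
The set $\{|v|>\lambda\}$ is the preimage of $\{|\bar v|>\lambda\}$ under the monotone map $t\mapsto\fl t$. So it is a union of at most $N_v(\lambda)$ intervals, on each of which $\bar y$ is monotone. The inner integral is thus at most $2\eps(2\lambda)^{q/p}N_v(\lambda)$. Since $q-2+q/p=q/m'\ge0$, \eqref{eq:cross} yields
$1\le C\eps\int|v|^{q/m'}|u|\le C\eps\|u\|_m$. This is \eqref{eq:GN2}.
\end{proof}

\begin{rem}
We do not claim sharp constants in Theorems~\ref{thm:Lp} and \ref{thm:GN}. Outside $L^2$ the constant of the orthant need not survive. On the half-line, $\|Y'\|_1^2\le\frac52\|Y\|_1\|Y''\|_1$ by a theorem of Berdyshev (see \cite{KZ}). On $\{-N\}\cup[0,2]$, let $y(-N)=0$, and on $[0,2]$ let $y$ be $\max\{1-t,0\}$ with its corner convexly rounded. The three $L^1$ norms of $y$, $\Delta y$, $\Delta^2y$ approach $\frac12$, $2$, $2$. So the constant valid on all time scales is at least $4$.
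\end{rem}


\subsection{Corollaries}

Consider the problem of \cite{FMT}, under the regularity assumptions made there: minimize
\[
\mathcal L(y)=\int_a^{\rho^{r-1}(b)}L(t,y,y^\Delta,\ldots,y^{\Delta^r})\,\Delta t
\]
with $y,\ldots,y^{\Delta^{r-1}}$ prescribed at both limits of integration. Written recursively, its Euler--Lagrange equation states that there are functions $\psi_0,\ldots,\psi_{r-1}$ such that, along $y$ and with $\psi_{-1}=0$,
\begin{equation}\label{eq:EL}
\psi_k^\Delta=-L_{z_k}-\psi_{k-1}^\sigma\quad(0\le k<r),\qquad\psi_{r-1}^\sigma=-L_{z_r}.
\end{equation}

\begin{cor}\label{cor:EL}
For a quadratic form $Q(z_0,\ldots,z_r)$ the following are equivalent.
\begin{itemize}
\item[(a)] On every bounded time scale, and for every $L$ such that $L(t,\cdot)-Q$ is convex for all $t$, each admissible solution of \eqref{eq:EL} is a global minimizer.
\item[(b)] There is a symmetric positive semidefinite $rn\times rn$ matrix $V$ such that, for all $z$,
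\[
Q(z)+2\big\langle V(z_0,\ldots,z_{r-1}),(z_1,\ldots,z_r)\big\rangle\ge0 .
\]
\end{itemize}
\end{cor}

\begin{proof}
We show that each statement is equivalent to the conditions of Theorem~\ref{thm:const} for $d=1$. Taking $L=Q$ and $y=0$ in (a) gives (i). Conversely, let $y$ satisfy \eqref{eq:EL} and let $\eta$ be an admissible variation. The product rule gives
\[
\Big(\sum_{k<r}\psi_k\cdot\eta^{\Delta^k}\Big)^\Delta=-\sum_{k\le r}L_{z_k}\cdot\eta^{\Delta^k},
\]
so the first variation vanishes. By convexity of $L-Q$ and (ii), $\mathcal L(y+\eta)-\mathcal L(y)\ge\int Q[\eta]\,\Delta t\ge0$.

The equivalence of (b) and (iii) is the storage function argument of Willems \cite{Wi}. Put $x=(Y,\ldots,Y^{(r-1)})$. Under (b), $\int_0^\infty Q[Y]\,ds\ge\langle Vx(0),x(0)\rangle\ge0$. Under (iii), the infimum of $\int_0^\infty Q[Y]\,ds$ over $Y\in H^r(0,\infty)$ with $x(0)=\xi$ is a nonnegative quadratic form $\langle V\xi,\xi\rangle$. For every polynomial $Y$, concatenation gives
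\[
\langle Vx(0),x(0)\rangle\le\int_0^\eps Q[Y]\,ds+\langle Vx(\eps),x(\eps)\rangle .
\]
Differentiating at $\eps=0$ gives (b).
\end{proof}

\begin{cor}\label{cor:LK}
Let $d=n=1$ and $0<k<r$. The least $K$ such that
\[
\|\Delta^ky\|_2\le K\|y\|_2^{1-k/r}\|\Delta^ry\|_2^{k/r}
\]
for all clamped functions on all bounded time scales is the best constant for the half-line without boundary conditions. For $r=2$ it is the Hardy--Littlewood constant $\sqrt2$ (see \cite{KZ}).
\end{cor}

\begin{proof}
The inequality is equivalent to the family of quadratic inequalities
\[
\|\Delta^ky\|_2^2\le K^2\Big(\frac{r-k}{r}\lambda^{-k}\|y\|_2^2+\frac kr\lambda^{r-k}\|\Delta^ry\|_2^2\Big),\qquad\lambda>0 .
\]
Apply Theorem~\ref{thm:const} to each of them.
\end{proof}

The upper bound in Corollary~\ref{cor:LK} can also be deduced from \eqref{eq:accr} and \cite{Kato,Ch}. Its optimality for clamped functions comes from Lemma~\ref{lem:gaps}.

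\begin{cor}\label{cor:korn}
Let $d=n=2$ and $e_{ij}(y)=\frac12(\Delta_iy_j+\Delta_jy_i)$. On every product $\T$,
\[
\sum_{i,j}\|\Delta_iy_j\|_2^2\le\frac{4\pi}{\pi-2}\sum_{i,j}\|e_{ij}(y)\|_2^2,\qquad y\in\W^{1,2}(\T).
\]
No smaller constant is valid for all clamped functions on all grids.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:const}, we must show that Korn's constant for the quadrant $O$ is $2/\theta$, where $\theta=\frac12-\frac1\pi$. The computation follows ideas of Friedrichs \cite{Fr} and of Horgan and Payne \cite{HP}. Norms are those of $L^2(O;\C)$, regarded as a real Hilbert space. Let $\mathcal H$ be its subspace of holomorphic functions.

Let $F\in\mathcal H$, and rotate the quadrant onto $|\arg z|<\pi/4$. By the Paley--Wiener theorem for a strip, $e^\zeta F(e^\zeta)=(2\pi)^{-1/2}\int g(\xi)e^{i\xi\zeta}d\xi$ for some $g$, and
\[
\|F\|^2=\int_\R|g(\xi)|^2\frac{\sinh(\pi\xi/2)}{\xi}\,d\xi,\qquad
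\int_OF^2=\int_\R g(\xi)g(-\xi)\,d\xi .
\]
So $|\int_OF^2|\le\frac2\pi\|F\|^2$, and concentrating $g$ at $0$ shows that $2/\pi$ is optimal. As $F$ may be multiplied by a unimodular constant,
\begin{equation}\label{eq:fried}
\inf\{\|\re F\|^2:F\in\mathcal H,\ \|F\|=1\}=\theta .
\end{equation}

By reflection, $C_c^\infty(O)$ is dense, for the Dirichlet seminorm, among all $Y$ with square integrable gradient. For $w=Y_1+iY_2$ we have
\[
|\nabla Y|^2=2(|w_z|^2+|w_{\bar z}|^2),\qquad|e(Y)|^2=2\big((\re w_z)^2+|w_{\bar z}|^2\big).
\]
Split $w$ into a harmonic function and a limit of functions supported in the open quadrant. This gives $w_z=F+G$ with $F\in\mathcal H$, $G\perp\mathcal H$ and $\|w_{\bar z}\|\ge\|G\|$. By Weyl's lemma, every such pair $(F,G)$ occurs with $\|w_{\bar z}\|=\|G\|$. It remains to prove that
\begin{equation}\label{eq:korn}
\|\re(F+G)\|^2+(1-\theta)\|G\|^2\ge\theta/2\qquad\text{when }\|F\|=1,
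\end{equation}
and that equality can be approached.

Put $R=\re F$ and $\beta=\|R\|^2\ge\theta$. Then
\[
\beta=\langle\re(F+G),R\rangle-\langle G,R-\beta F\rangle,\qquad\|R-\beta F\|^2=\beta(1-\beta).
\]
Hence $\sqrt\theta\le\sqrt\beta\le\|\re(F+G)\|+\sqrt{1-\theta}\,\|G\|$, which implies \eqref{eq:korn}.

Finally, let $\Pi$ be the orthogonal projection onto $\mathcal H$. The map $F\mapsto\Pi\re F$ is self-adjoint on $\mathcal H$, so $\Pi R-\theta F\to0$ along a minimizing sequence for \eqref{eq:fried}. For $G=-(R-\Pi R)/(2-2\theta)$, both terms on the left of \eqref{eq:korn} then tend to $\theta/4$.
\end{proof}

\begin{rem}\label{rem:korn}
Let $Q=|e(y)|^2-c|\Delta^1y|^2$ with $(\pi-2)/(4\pi)<c<1/2$. The classical Korn and Poincar\'e inequalities give $\gamma(\Omega)>0$, while $\kappa<0$. By Theorem~\ref{thm:var}, this classically coercive functional takes negative values on clamped functions on products of arbitrarily small mesh.
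\end{rem}


\subsection{An example}

Let $d=n=1$, $r=2$, $v=\Delta y$, $u=\Delta^2y$, and
\[
\mathcal L(y)=\int_\T(y^2-cv^2+u^2)\,\Delta t,\qquad y\text{ clamped}.
\]
By Corollary~\ref{cor:LK} and dilation, the extremal $y=0$ is a minimizer on every time scale exactly when $c\le1$. We show that for $c\le6/5$ it is a minimizer on every time scale on which $\sigma(t)=qt+h$ for $t<b$, where $q>0$. It suffices to prove that on these time scales, in $L^2$ norms,
\begin{equation}\label{eq:affine}
\|v\|^2\le\tfrac53\|y\|\,\|u\| .
\end{equation}

Such a time scale is either an interval or the closure of a sequence whose consecutive gaps satisfy $\mu_{k+1}=q\mu_k$. Integration by parts gives
\[
\|v\|^2=-\int y^\sigma u\,\Delta t\le q^{-1/2}\|y\|\,\|u\| ,
\]
which proves \eqref{eq:affine} for $q\ge9/25$.

Let $q<9/25$. After dilating $\T$ and multiplying $y$ by a constant, we may assume that $\|y\|=\|u\|=1$. We have $v_k=-\sum_{j\ge k}\mu_ju_j$ and $y_k=-\sum_{j\ge k}\mu_jv_j$. Young's convolution inequality gives
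\[
\|y/\mu^2\|\le\frac{\|v/\mu\|}{1-q^{3/2}}\le\frac1{(1-q^{3/2})(1-q^{1/2})}\le4 .
\]
By H\"older's inequality, $\int y^2/\mu\le2$. Integrating $\big((y+v)^2\big)^\Delta=2(y+v)(v+u)+\mu(v+u)^2$, we find
\[
2-\|v\|^2=\int\big((y+v+u)^2+\mu(v+u)^2\big)\ge\int\frac{\mu y^2}{1+\mu}\ge\Big(\int(1+\mu^{-1})y^2\Big)^{-1}\ge\frac13 .
\]
This proves \eqref{eq:affine}. Thus, for $1<c\le6/5$, the zero extremal is a global minimizer on every time scale with affine jump operator, but on some finite time scale it is not even a weak local minimizer.


\end{document}
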